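# Exponential convergence, uniform in the free boundary, for the contact problem between two membranes with nondegenerate analytic loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an adaptive finite element method for the contact problem between two membranes on a polygon and prove that it converges exponentially. The loads are analytic, and their weighted difference must not vanish together with its gradient. Nothing is assumed about the free boundary, which may have cusps, touching arcs, thin necks, and arbitrarily small components. The discrete spaces are enriched by functions computed from the square root of the previous gap. An admissible approximation with guaranteed energy error below $2^{-n}$ is obtained by solving inexactly $O(n)$ convex problems with at most $Cn^A$ unknowns each. The exponent $A$ is absolute, though large, and $C$ depends only on the polygon with its initial mesh, the tensions, and bounds on the data. For rational data with polynomial loads, the number of bit operations is polynomial in $n$. For each fixed set of data, a variant attains the rate $\exp(-bN^{1/3})$ with $N$ unknowns, where $b$ depends on the data.

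**Keywords:** variational inequality, contact problem, free boundary, enriched finite elements, a posteriori error estimate, adaptivity, exponential convergence

## 1 Introduction

Consider a bounded Lipschitz polygon $\Omega\subset\mathbb R^2$, constants $\mu_1,\mu_2,g>0$, and the problem of finding $u_1$, $u_2$, and $\lambda$ such that

$$
\begin{cases}
-\mu_1\Delta u_1-\lambda=f_1,\qquad -\mu_2\Delta u_2+\lambda=f_2&\text{in }\Omega,\\
u_1-u_2\ge0,\qquad\lambda\ge0,\qquad(u_1-u_2)\lambda=0&\text{in }\Omega,\\
u_1=g,\qquad u_2=0&\text{on }\partial\Omega.
\end{cases}\tag{1}
$$

Ben Belgacem *et al.* [3] derived guaranteed error estimates for its discretization by linear finite elements. Dabaghi, Martin, and Vohralík [7] extended them to every polynomial degree and to inexact semismooth Newton solvers, with the aim of reaching a certified accuracy without superfluous work. For degrees above one, they left convergence open and noted that an admissible approximation is hard to construct. We address the question behind this program: how much work does a certified accuracy require?

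The second derivatives of the solution jump across an unknown curve, the free boundary. On uniform meshes, this limits the order of convergence to $3/2$, see Brezzi, Hager, and Raviart [4] and, for a recent method, Ern *et al.* [9]. The $hp$ methods of Banz and Schröder [1] and Papadopoulos [18] are very accurate in practice, and Sharma [24] treats the free boundary as the unknown of a shape optimization. To the best of our knowledge, all proven rates are algebraic. Even with a solver of nearly linear cost, such as that of Chen, Peng, and Wang [6], the work is then exponential in the number of correct digits. For linear problems, Guo and Babuška [13] obtained the rate $\exp(-bN^{1/3})$.

Fitting the free boundary does not suffice to close this gap. The free boundary can be singular for analytic data, see Schaeffer [23], and it degenerates whenever a contact zone appears, splits, or merges as $g$ varies. We seek constants that stay bounded through all these events.

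Set $F:=f_2/\mu_2-f_1/\mu_1$. We suppose that $f_1$ and $f_2$ extend holomorphically to the $1/M$-neighborhood of $\Omega$ in $\mathbb C^2$, with modulus at most $M$, and that

$$
1/M\le g\le M,\qquad |F|+|\nabla F|\ge1/M\quad\text{on }\overline\Omega.\tag{2}
$$

Loads that are analytic near $\overline\Omega$ satisfy this for some $M$ as soon as $F$ and $\nabla F$ have no common zero in $\overline\Omega$. Let $|||\boldsymbol v|||^2:=\mu_1\|\nabla v_1\|^2+\mu_2\|\nabla v_2\|^2$. Our main results, Theorems 6.1 and 7.2, produce a pair $\boldsymbol s$ with $s_1\ge s_2$ and a computed number $\eta$ such that

$$
|||\boldsymbol u-\boldsymbol s|||\le\eta\le2^{-n},\qquad N\le Cn^{960},\tag{3}
$$

where $N$ is the number of unknowns of $\boldsymbol s$. The constant $C$ depends only on $M$, $\mu_1$, $\mu_2$, and the initial mesh of $\Omega$. For rational data with polynomial loads, the total number of bit operations is polynomial in $n$ and in the length of the input. We have not optimized the exponent. If the constants may depend on the individual data, Theorem 6.2 gives

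$$
|||\boldsymbol u-\boldsymbol s|||\le C\exp(-bN^{1/3}),\tag{4}
$$

again with no assumption on the free boundary.

The proof has three ingredients. First, on neighborhoods of uniform size, the contact set is given by $y\le\alpha(x)$ or, up to a null set, by $(y-\alpha(x))^2\le q(x)$, with bounded holomorphic $\alpha$ and $q$. This is a uniform version of the regularity theorem of Sakai [21, 22], see also Gustafsson and Putinar [14]. Its proof, by conformal mapping and reflection, descends from Lewy and Stampacchia [16] and from Sakai. Second, a marking rule finds the zeros of $q$ that matter at the current accuracy, using only the discrete gap and the discrete contact force. Third, away from these zeros, a Newton step for the square root of the gap yields enrichment functions. These are multiples of a level set function, as in Duprez and Lozinski [8], and they are combined by the partition of unity method of Melenk and Babuška [17]. Since the discrete problem is convex, wrong enrichments do no harm.

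Section 2 studies the free boundary, and Section 3 introduces the discrete spaces. The error estimate is given in Section 4 and the adaptive algorithm in Section 5. We prove convergence in Section 6, bound the cost in Section 7, and conclude in Section 8.

## 2 Model problem and its free boundary

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ scalar product and norm, and $v_\pm:=\max(\pm v,0)$. Points are identified with complex numbers $z=x+iy$, and $\partial:=(\partial_x-i\partial_y)/2$. The disc of center $z$ and radius $r$ is $B(z,r)$, the closed axis-parallel square of center $z$ and half side $r$ is $\square(z,r)$, and $\mathbb D_r:=B(0,r)$.

### 2.1 Continuous and reduced problem

Let $\bar\mu:=\mu_1\mu_2/(\mu_1+\mu_2)$. The gap $w:=u_1-u_2$ and the force $\ell:=\lambda/\bar\mu$ solve

$$
\Delta w=F-\ell,\quad w\ge0,\quad\ell\ge0,\quad w\ell=0\ \text{ in }\Omega,\qquad w=g\ \text{ on }\partial\Omega.\tag{5}
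$$

The mean $\bar u:=(\mu_1u_1+\mu_2u_2)/(\mu_1+\mu_2)$ solves a Poisson problem, and
$$|||\boldsymbol v|||^2=(\mu_1+\mu_2)\|\nabla\bar v\|^2+\bar\mu\|\nabla(v_1-v_2)\|^2.$$
After addition of a constant given by the maximum principle, $\bar u$ is at least $1$, so it solves a problem of the form (5) without contact. Enlarging $M$, we thus obtain (3) and (4) by applying twice the results below on (5), under the following hypothesis.

**Assumption 2.1.** *The real function $F$ extends holomorphically to the $1/M$-neighborhood of $\Omega$ in $\mathbb C^2$, with $|F|\le M$. Moreover, $1/M\le g\le M$ and $w+|F|+|\nabla F|\ge1/M$ on $\overline\Omega$.*

Except in Section 6.2, the constants $c,C>0$ depend only on $M$ and on the initial mesh of $\Omega$. Let $\mathcal C:=\{w=0\}$, $D:=\{w>0\}$, and $\Gamma:=\partial\mathcal C$. We use the following standard facts [5, 10, 11, 19].

- **(F1)** We have $\ell=F1_{\mathcal C}$. The gap is bounded in $W^{2,\varsigma}(\Omega)$ for some $\varsigma>4/3$, hence in $C^{0,1/2}(\overline\Omega)$ and in $W^{1,\varsigma'}(\Omega)$ for some $\varsigma'>4$. On compact subsets of $\Omega$, it is bounded in $C^{1,1}$ and $|\nabla w|^2\le Cw$. It depends continuously on the data in $C(\overline\Omega)$ and $C^1_{\rm loc}(\Omega)$.
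- **(F2)** If $z\in\overline D$ and $F\ge F_0>0$ on $B(z,r)\subset\Omega$, then $\sup_{B(z,r)}w\ge F_0r^2/4$.
- **(F3)** Let $z_0\in\Gamma$ and $F(z_0)>0$. Along a sequence $\rho\to0$ and after a rotation, $w(z_0+\rho z)/(F(z_0)\rho^2)$ converges in $C^1_{\rm loc}$ to $w_0=\frac12y_+^2$ or to $w_0=\frac12((1-\nu)x^2+\nu y^2)$ with $\frac12\le\nu\le1$.

Under Assumption 2.1, $F>0$ on $\mathcal C$. Indeed, $w$ is strictly superharmonic, hence positive, where $F<0$. At a contact point with $F=0$, we would have $\nabla F\ne0$, and Hopf's lemma in $\{F<0\}$ would give $\nabla w\neq0$.

We impose the constraint by the exact penalty
$$J(v):=\tfrac12\|\nabla v\|^2+(F,v)+M(v_-,1).$$
Then $J(v_+)\le J(v)$, and (5) gives, for $v\in g+H_0^1(\Omega)$,

$$
J(v)-J(w)=\tfrac12\|\nabla(v-w)\|^2+\int_\Omega d(v),\qquad d(v):=\ell v_++(M-\ell)v_-.\tag{6}
$$

At each point, $d$ is nonnegative, convex, subadditive, and $M$-Lipschitz in $v$. Also $d(w)=0$.

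### 2.2 Uniform description of the contact set

**Definition 2.2.** A *chart* of radius $\rho$ consists of orthonormal coordinates, a square $[-8\rho,8\rho]^2\subset\Omega$, a continuous complex function $X$ on this square, and a function $Q$ of one of the two forms
$$Q(x,y)=y-\alpha(x)\quad\text{(one-sided)},\qquad Q(x,y)=(y-\alpha(x))^2-q(x)\quad\text{(two-sided)}.$$
Here $\alpha$ and $q$ are holomorphic on $\mathbb D_{3\rho}$, bounded by $C$, and real on the real line. With $Y:=y-i(x-X)$ and a constant $F_0\in[c,C]$, we require

$$
2\partial w=F_0(x-X)(1+\varrho),\quad|\varrho|\le10^{-4},\qquad Q(X,Y)=0\ \text{ on }\overline D\cap\{|X|<3\rho\},\tag{7}
$$

$$
\{Q<0\}\subset\mathcal C\subset\{Q\le0\}\quad\text{over }|x|<3\rho.\tag{8}
$$

In a two-sided chart, let $E$ be the set of abscissas of contact points. We require in addition:

1. On $\mathbb D_{2\rho}$, $|\alpha'|\le10^{-4}$ and $|q''|\le3$. On its real diameter, $q''\le10^{-4}$.
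2. Each $\xi\in\mathbb D_{3\rho}\setminus E$ has exactly one preimage $Z(\xi)$ under $X$. It lies in $D$ and depends holomorphically on $\xi$.
3. If $q\ge0$ near a real point, then $\sqrt q$ is analytic there.

The *core* of the chart is $B(0,\rho)$, and its *axis* is the curve $y=\alpha(x)$, $|x|\le2\rho$.

**Theorem 2.3.** *Let Assumption 2.1 hold. On $\{w\le c\}$, both $F$ and the distance to $\partial\Omega$ are at least $c$. There are at most $C$ charts, of radii at least $c$, such that every point of $\{w\le c\}$ lies in a core or at distance at least $c$ from $D$.*

*Proof.* Let $\delta$ be a small absolute constant. In Steps 1–4, we suppose that after a change of coordinates and scaling

$$
|F-1|<\delta\ \text{ on the ball of radius 100 of }\mathbb C^2,\qquad\|w-w_0\|_{C^1([-8,8]^2)}<\delta,\tag{9}
$$

with $w_0$ as in (F3), and we construct a chart of radius $1$. All sets are restricted to $[-8,8]^2$.

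*Step 1: the map $X$.* Put $\mathcal F(z,s):=F(\frac{z+s}2,\frac{z-s}{2i})$. By the contraction principle on $|S-\bar z|\le20$, the equation
$$\int_S^{\bar z}\mathcal F(z,s)\,ds=4\partial w(z)$$
defines a continuous function $S(z)$, which is smooth in $D$. Applying $\bar\partial$ in $D$ gives $F-\mathcal F(z,S)\bar\partial S=F$, so $S$ is holomorphic in $D$. Set $X:=(z+S)/2$. The first relation in (7) holds, $X=x$ on $\mathcal C$, and $z=X+iY$. Moreover, $X=x+iy_++O(\delta)$ if $w_0=\frac12y_+^2$, and $X=\nu z+O(\delta)$ otherwise.

In the first case, (F2) gives $w=0$ for $y\le-C\sqrt\delta$. Thus, near each boundary point of the square, either $|X|>3$ or $w$ vanishes. If $X$ were equal to a constant $\xi\in\mathbb D_3$ on a component of $D$, the boundary of this component would lie in $\mathcal C\cap\{x=\xi\}$, hence in a line. This is impossible, so $X$ is an open map on $D\cap X^{-1}(\mathbb D_3)$.

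For $\xi\in\mathbb D_3\setminus E$, all preimages lie in $D$. Their number, counted with multiplicity, therefore equals the Brouwer degree of $X$ at $\xi$.

*Step 2: the one-sided case.* Let $w_0=\frac12y_+^2$. The degree is constant on each open half of $\mathbb D_3$. Comparison with $x+iy_+$ at $\xi=\pm i$ shows that it is $1$ on the upper half and $0$ on the lower half. By openness, $X(D)$ also misses the real diameter.

Let $Z$ be the holomorphic inverse on the upper half, and write $Y(\xi):=Y(Z(\xi))$. As $\xi$ approaches the diameter, $Z(\xi)$ clusters only on $\mathcal C$, so $\operatorname{Im}Y(\xi)\to0$. By Schwarz reflection, $Y$ extends to a bounded holomorphic function $\alpha$ on $\mathbb D_3$. This gives (7). Hence $\Gamma$ lies on the graph of $\alpha$, and (8) follows by connectedness.

*Step 3: the two-sided case.* Let $w_0$ be quadratic. The degree is $1$ on $\mathbb D_3$, which proves item 2. Also $\mathcal C\subset\{|y|\le2\delta\}$, since $\nabla w=0$ on $\mathcal C$.

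We claim that $X(D)$ misses $E\cap\mathbb D_3$. Suppose that $X(z_1)=\xi\in E\cap\mathbb D_3$ with $z_1\in D$, and take $z_2\in\Gamma$ with abscissa $\xi$. Let $U_1\subset D$ and $U_2$ be disjoint small neighborhoods of these points. The open set $X(U_1)$ contains $\xi$, and the open set $X(U_2\cap D)$ has $\xi$ in its closure. They thus share a nonreal point, contradicting item 2.

Consequently, $\operatorname{Im}Y(\xi)\to0$ as $\xi$ approaches $E$. On $\mathbb D_3\setminus E$, define
$$\alpha(\xi):=\tfrac12\big(Y(\xi)+\overline{Y(\bar\xi)}\big),\qquad q(\xi):=\tfrac14\big(Y(\xi)-\overline{Y(\bar\xi)}\big)^2.$$
At real points outside $E$, these functions are real and $q\le0$. Their imaginary parts tend to zero at $E$. They therefore extend holomorphically to $\mathbb D_3$, and $(Y-\alpha)^2=q$ gives (7). Since $Y(\xi)=-i(1/\nu-1)\xi+O(\delta)$, we have $\alpha=O(\delta)$ and $q=-(1/\nu-1)^2\xi^2+O(\delta)$. Cauchy's estimates give item 1.

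*Step 4: the contact set in the two-sided case.* By (7), $\Gamma\subset\{Q=0\}$. Each point of $\{Q>0\}$ is joined vertically within $\{Q>0\}$ to the top or bottom side, so it lies in $D$.

Let $q(x)>0$, so that $x$ is interior to $E$. On a small upper half-disc centered at $x$, $Y$ equals one of the holomorphic functions $\alpha\pm\sqrt q$. On the lower half-disc, it equals the other. Thus $Z=\xi+iY$ maps the upper half-disc onto a one-sided neighborhood above one of the two graphs, and the lower half-disc onto a one-sided neighborhood below the other. Every point of $D$ close to $(x,\alpha(x)\pm\sqrt{q(x)})$ lies in one of these two images. Since the outer sides lie in $D$, the inner sides lie in $\mathcal C$. This proves (8).

It also shows that $Y-\alpha$, which is a holomorphic square root of $q$ on the upper half of $\mathbb D_3$, has positive boundary values where $q>0$. At a zero of even order, this root extends holomorphically. Item 3 follows.

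*Step 5: uniformity.* Fix data satisfying Assumption 2.1. By (F3), finitely many cores for which (9) holds cover $\Gamma$. The part of $\mathcal C$ outside these cores is a compact subset of the interior of $\mathcal C$. By (F1) and (F2), a fixed neighborhood of it stays in contact for all nearby data. Outside the cores and a smaller such neighborhood, $w$ has a positive lower bound, which also persists. So do (9), the positivity of $F$ near $\mathcal C$, and the distance from $\mathcal C$ to $\partial\Omega$. The theorem thus holds with fixed constants for all nearby data. By Montel's theorem and (F1), the set of admissible data is compact, which concludes the proof. □

We say that $w$ *splits* on $B(z,R)$ if $w=\frac12\sum_j(\phi_j)_+^2$ there, with one or two real functions $\phi_j$ having disjoint positivity sets. We require that each $\phi_j$ be holomorphic on the ball of $\mathbb C^2$ with the same center and radius, with $|\phi_j|+|\nabla\phi_j|\le C$, and that $|\nabla\phi_j|\ge c$ on $B(z,R)$.

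**Lemma 2.4.** *Let $z\in\Gamma$ and $R\le c$. Suppose that, in coordinates centered at $z$, the set $\mathcal C\cap B(z,R)$ is given by $y\le\gamma_+(x)$ or by $\gamma_-(x)\le y\le\gamma_+(x)$, with $\gamma_\pm$ holomorphic on $\mathbb D_R$ and $|\gamma_\pm'|\le1$. Then $w$ splits on $B(z,cR)$. In particular, this conclusion holds if $z$ lies in a core and $|\nabla Q(z)|\ge R$.*

*Proof.* Scale to $R=1$ and discard a graph that stays away from the origin. The Cauchy–Kovalevskaya theorem gives a solution of $\Delta U=F$ with $U=|\nabla U|=0$ on the graph of $\gamma=\gamma_\pm$. It is bounded on a complex neighborhood of fixed size. On the side of separation, $w-U$ is harmonic with zero Cauchy data, so $w=U$. We have $U=\frac12(y-\gamma(x))^2A$, where $A=F/(1+\gamma'^2)$ on the graph. Take $\phi=\pm(y-\gamma(x))\sqrt A$ on a smaller neighborhood. The last assertion follows from (8) and the implicit function theorem, since the second derivatives of $Q$ are bounded. □

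## 3 Enriched finite element discretization

On step $k$ of the algorithm, we set $\varepsilon:=4^{-k}$ and $\tau:=k\varepsilon$. The discrete space is built from the previous approximation $v$, which will be shown to satisfy

$$
\|\nabla(w-v)\|\le\varepsilon,\qquad\|w-v\|_{L^\infty(\Omega)}\le\tau.\tag{10}
$$

### 3.1 Meshes and spaces

Let $\mathcal P$ be a finite set of points, let $4\le\kappa\le k\le p$ be integers, and let $0<\theta\le\kappa^{-3}$ and $h_*>0$. With distances in the maximum norm, define

$$
H(z):=\min\big\{\theta/\kappa,\ \ h_*+\theta\operatorname{dist}(z,\mathcal P),\ \ \varepsilon^3+\theta\operatorname{dist}(z,\text{corners of }\Omega)\big\}.\tag{11}
$$

Starting from an admissibly labeled initial mesh, we apply newest-vertex bisection to each triangle $K$ whose diameter $h_K$ exceeds $H(\boldsymbol a)$ at one of its vertices $\boldsymbol a$. A triangle $K'$ created while bisecting $K$ satisfies $h_K+\operatorname{dist}(K,K')\le Ch_{K'}$, see [25]. The resulting mesh $\mathcal T_h$, with vertex set $\mathcal V_h$, is therefore shape-regular, with $cH(\boldsymbol a)\le h_K\le H(\boldsymbol a)$ and

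$$
\#\mathcal V_h\le C\int_\Omega H^{-2}\le C\theta^{-2}\big(\kappa^2+k+\#\mathcal P\,(1+|\log h_*|)\big).\tag{12}
$$

Let $\psi_{\boldsymbol a}$ be the hat function of $\boldsymbol a$ and $\omega_{\boldsymbol a}$ its support. When $\boldsymbol a$ is fixed, we write $H=H(\boldsymbol a)$, $\vartheta:=\tau/H^2$, and $B_{\boldsymbol a}:=B(\boldsymbol a,\kappa H)$.

**Definition 3.1.** Suppose that $\square(\boldsymbol a,7H)\subset\Omega$, and let $j\ge1$ be the least integer with $\kappa^{-j}\le\vartheta$. For $e\in\{\pm e_1,\pm e_2\}$, let $\varphi_{\boldsymbol a,e}$ be the polynomial of degree $j$ in each variable that interpolates $\min\{1,\sqrt{2v_+}\}$ on the uniform tensor grid of $\square(\boldsymbol a+6He,H)$. The nodal values may be rounded with error at most $\tau$.

Note that $j\le k$. Let $t$ range over the tensor Chebyshev polynomials of degree at most $p$ in each variable on $\square(\boldsymbol a,H)$. We use the generators
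$$\psi_{\boldsymbol a}t\qquad\text{and}\qquad\psi_{\boldsymbol a}(\varphi_{\boldsymbol a,e})_+t.$$
The convex set $\Sigma_h$ consists of the vector fields whose components are combinations of these generators with coefficients in $[-4^k,4^k]$.

The set $V_h\subset g+H^1_0(\Omega)$ consists of $g$ plus such combinations, with two changes. Corner vertices carry no generator. At any other boundary vertex, $t$ is multiplied by an affine function that vanishes on the side and has a gradient of length comparable to $1/H$. The number $N$ of generators is at most $Cp^2\#\mathcal V_h$.

**Lemma 3.2.** *Suppose that $p$, $1/\theta$, $1/h_*$, and $\#\mathcal P$ are at most $C^k$. If $v'\in V_h$ and $\|\nabla(w-v')\|\le\varepsilon$, then $\|w-v'\|_{L^\infty(\Omega)}\le C\sqrt k\,\varepsilon$.*

*Proof.* Every function of $V_h$ is $C^k$-Lipschitz. Hence $w-v'$, extended by zero, is $\frac12$-Hölder with constant $C^k$. Its mean on a disc of radius $r<\frac12$ is at most $C|\log r|^{1/2}\varepsilon$. Take $r=\varepsilon^2C^{-2k}$. □

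### 3.2 Local approximation

Call a function $v_{\boldsymbol a}$ *admissible* if $\psi_{\boldsymbol a}(v_{\boldsymbol a}-g)$ is one of the allowed combinations of the generators of $V_h$ at $\boldsymbol a$. Let $\mathcal E_{\boldsymbol a}$ be the minimum, over admissible functions, of
$$\|w-v_{\boldsymbol a}\|_{L^\infty(\omega_{\boldsymbol a})}^2+\|\nabla(w-v_{\boldsymbol a})\|_{\omega_{\boldsymbol a}}^2+\int_{\omega_{\boldsymbol a}}d(v_{\boldsymbol a}).$$
Insert $\sum\psi_{\boldsymbol a}v_{\boldsymbol a}$ in (6). Since $\|\nabla\psi_{\boldsymbol a}\|\le C$ and $d$ is convex,

$$
\min_{V_h}J-J(w)\le C\sum_{\boldsymbol a\in\mathcal V_h}\mathcal E_{\boldsymbol a}.\tag{13}
$$

**Lemma 3.3.** *Let (10) hold and let $\kappa$ be large enough. If $B_{\boldsymbol a}$ does not meet $\Gamma$, then*

(i) $\mathcal E_{\boldsymbol a}\le C\kappa^2\varepsilon^3$.

*If $B_{\boldsymbol a}$ meets $\Gamma$, then*

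(ii) $\mathcal E_{\boldsymbol a}\le C\tau^2\vartheta^{1/2}+C\varepsilon^3$, *provided that $w$ splits on $B_{\boldsymbol a}$ and $\vartheta\le c$;*

(iii) $\mathcal E_{\boldsymbol a}\le C(\kappa Ht)^2+C\varepsilon^3$, *provided that $\mathcal C\cap B_{\boldsymbol a}\subset\{|y-\alpha(x)|\le t\}$ in some chart;*

(iv) $\mathcal E_{\boldsymbol a}\le CH^4p^{-2}$ *in every case.*

*Proof.* A bounded holomorphic function on a ball of radius $c\kappa H$ around $\boldsymbol a$ differs from its Taylor polynomial of degree $p$ by at most $C(C/\kappa)^p\le C\varepsilon^3$ on $\square(\boldsymbol a,H)$. The same holds for its scaled first and second derivatives. This applies to bounded solutions of $\Delta U=F$ in $B_{\boldsymbol a}$. All polynomial factors below are bounded by $C$ on $\square(\boldsymbol a,H)$, so their Chebyshev coefficients are admissible.

(i) If $\boldsymbol a$ lies within $\kappa^2H$ of a corner, then $H\le2\varepsilon^3$ by (11). Take $v_{\boldsymbol a}=g$ and use (F1). Otherwise, either $w=0$ on $B_{\boldsymbol a}$, or $\Delta w=F$ in $B_{\boldsymbol a}\cap\Omega$. If the disc meets a side, subtract the analytic solution with Cauchy data $(g,0)$ on that side and reflect oddly. This extends $w$ to a bounded solution in $B_{\boldsymbol a}$. Take its Taylor polynomial, which equals $g$ on the side when $\boldsymbol a\in\partial\Omega$.

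(ii) We treat the terms $\frac12\phi_+^2$ separately, using the subadditivity of $d$. If $\phi$ has no zero in $\square(\boldsymbol a,H)$, the term is either zero or analytic there, and we use its Taylor polynomial.

Otherwise, put $G:=\nabla\phi(\boldsymbol a)$ and choose $e$ with $G\cdot e=|G|_\infty$. On $\square(\boldsymbol a,7H)$, we have $\nabla\phi=G+O(1/\kappa)$. Starting from a zero of $\phi$, we find on the sampling square
$$CH\ge\phi\ge6H|G|_\infty-2H|G|_1-CH/\kappa\ge cH.$$
The other term vanishes there, so $\sqrt{2w}=\phi$. By (10), the nodal values differ from those of $\phi$ by at most $C\tau/H=C\vartheta H$.

The Taylor polynomial of $\phi$ of degree $j$ has error at most $C^j\kappa^{-j}H\le C^j\vartheta H$. The Lagrange basis and its scaled first and second derivatives are bounded by $C^j$ on $\square(\boldsymbol a,7H)$. Since $\kappa^{j-1}<1/\vartheta$, we have $C^j\le C\vartheta^{-1/6}$ for large $\kappa$. Thus $\varphi:=\varphi_{\boldsymbol a,e}$ satisfies

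$$
H^{i-1}|\nabla^i(\varphi-\phi)|\le\delta:=C\vartheta^{5/6}\quad\text{on }\square(\boldsymbol a,H),\qquad i=0,1,2.\tag{14}
$$

Consider $v_*:=\varphi_+(\phi-\frac12\varphi)$, the linearization of $\phi\mapsto\frac12\phi_+^2$ at $\varphi$. Where $\phi<-\delta H$, both $v_*$ and $\frac12\phi_+^2$ vanish. Where $\phi>\delta H$, we have $v_*\ge0$, $\ell=0$, and $\frac12\phi_+^2-v_*=\frac12(\phi-\varphi)^2$. In both regions, $d(v_*)=0$.

The remaining strip has area at most $C\delta H^2$. On it, both functions are $O(\delta^2H^2)$ and their gradients are $O(\delta H)$. The contribution to $\mathcal E_{\boldsymbol a}$ is therefore at most $C\delta^3H^4=C\tau^2\vartheta^{1/2}$. Replacing $\phi$ in $v_*$ by its Taylor polynomial of degree $p$ gives an admissible function and adds $C\varepsilon^3$.

(iii) Let $R:=\kappa H$, and let $G\in H_0^1(B_{\boldsymbol a})$ solve $-\Delta G=\ell$. Bounding the Green function by $\frac1{2\pi}\log(2R/|x-x'|)$ gives $0\le G\le CRt$. Since $\int_{B_{\boldsymbol a}}\ell\le CRt$, we also get $\|\nabla G\|^2=(\ell,G)\le C(Rt)^2$.

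The function $U:=w-G$ solves $\Delta U=F$. Let $v_{\boldsymbol a}$ be its Taylor polynomial plus $\max G+C\varepsilon^3$. Then $0\le v_{\boldsymbol a}-w\le CRt+C\varepsilon^3$ and $d(v_{\boldsymbol a})=\ell(v_{\boldsymbol a}-w)$, which gives the bound.

(iv) As $w\in C^{1,1}$, Jackson's theorem gives a polynomial with error $CH^2p^{-2}$ and gradient error $CHp^{-1}$. Add the constant $CH^2p^{-2}$, so that the polynomial lies above $w$. □

## 4 A posteriori error estimate

The next estimate is a functional majorant in the sense of Repin [20]. Its last term is the contact term of [3, 7].

**Theorem 4.1.** *Let $s\in g+H_0^1(\Omega)$ with $s\ge0$, let $\sigma\in\mathbf H(\mathrm{div},\Omega)$, and set $\ell_h:=F+\nabla\cdot\sigma$. Define*

$$
\eta(s,\sigma)^2:=\Big(\|\nabla s+\sigma\|+2|\Omega|^{1/4}\sum_{K\in\mathcal T_h}|K|^{1/4}\|(\ell_h)_-\|_K\Big)^2+2\big((\ell_h)_+,s\big).\tag{15}
$$

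*Then $\|\nabla(w-s)\|\le\eta(s,\sigma)$ and $\|\ell-\ell_h\|_{H^{-1}(\Omega)}\le2\eta(s,\sigma)$.*

*Proof.* Let $e:=w-s$. Since $(\ell,e)\le0$ and $w\ge0$, (5) and the Green formula give
$$\|\nabla e\|^2\le-(\nabla s+\sigma,\nabla e)+((\ell_h)_-,e)+((\ell_h)_+,s).$$
The inequality $\|e^2\|\le\|\nabla(e^2)\|_{L^1}$ yields $\|e\|_{L^4}\le2|\Omega|^{1/4}\|\nabla e\|$. Combine this with $\|e\|_K\le|K|^{1/4}\|e\|_{L^4}$ and Young's inequality. For the second bound, note that $\ell_h-\ell=\nabla\cdot(\sigma+\nabla w)$. □

The function $\eta(s,\cdot)^2$ is convex, so we reconstruct the flux by minimizing it over $\Sigma_h$.

## 5 Adaptive inexact method

In this section and in Section 6.1, the parameters are

$$
L:=k^{16},\qquad\kappa:=k,\qquad\theta:=L^{-4},\qquad h_*:=L^{10}\sqrt\varepsilon,\qquad p:=L^{25}.\tag{16}
$$

The symbol $o(1)$ refers to $k\to\infty$, uniformly in the data.

### 5.1 Marking

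The tent function $\zeta_{z,r}(z'):=(1-|z'-z|_\infty/r)_+$ satisfies $\|\nabla\zeta_{z,r}\|=2$. Let $m(z,r)$ be the discrete contact force $(\nabla v,\nabla\zeta_{z,r})+(F,\zeta_{z,r})$, computed with error at most $\varepsilon$. If $\square(z,r)\subset\Omega$, then (5) and (10) give

$$
|m(z,r)-(\ell,\zeta_{z,r})|\le3\varepsilon\le\tau.\tag{17}
$$

**Definition 5.1.** Choose one point, called an *anchor*, in each connected component of $\{v\le4\tau\}$ that meets $\{v\le\tau\}$. A closed dyadic square $T$ of side $r$ is *marked* in either of two cases:

- the concentric square of side $3r$ contains an anchor;
- one of the $L^4$ subsquares of side $r/L^2$ meets $\{v\le\tau\}$, and its center $z$ satisfies, with $r':=r/L$,

$$
\text{(a)}\ \ m(z,r')\le\tfrac14(F,\zeta_{z,r'}),\qquad\text{(b)}\ \ m(z,r)\ge L^{5/4}\big(m(z,r')+2\tau\big).\tag{18}
$$

We first test the dyadic squares that meet $\Omega$ and have side in $(\frac1{2k},\frac1k]$. Whenever a square of side $r>h_*$ is marked, we test its four children. The set $\mathcal P_k$ consists of the centers of all marked squares.

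Condition (a) says that the contact set is thin near $z$. Condition (b) says that it widens between the scales $r'$ and $r$. The anchors detect contact zones that are too small to carry a measurable force.

For large $k$, tested squares satisfy $\sqrt\tau\le r/L^9$. In a two-sided chart, we fix a Taylor polynomial $\tilde q$ of $q$, of degree at most $Ck$, with $|q-\tilde q|\le\varepsilon^4$ on $\mathbb D_{2\rho}$. By (F1) and (7), every point $(x',y')$ near a core satisfies

$$
w(x',y')\le5\tau\quad\Longrightarrow\quad|X-x'|=|Y-y'|\le C\sqrt\tau.\tag{19}
$$

**Lemma 5.2.** *If (10) holds and $k$ is large, then $\#\mathcal P_k\le Ck^4$.*

*Proof.* *Anchors.* A component carrying an anchor contains a component of $\{w\le2\tau\}$. Minimizing $w$ over the latter gives a critical point, which we may take in $\overline D$, hence in a core. At this point, $X=x$ and $Y=y$, so $Q=0$. In a one-sided chart, all such points are connected within $\mathcal C$.

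In a two-sided chart, $q(x)\ge0$, and by (8) the point is either on the axis or joined to it within $\mathcal C$. Along the axis, $|\nabla w|\le C\sqrt{q_-}$. Indeed, the axis point is in contact if $x\in E$. If $x\notin E$, it lies at distance $\sqrt{-q(x)}$ from $Z(x)$, where (7) gives $|\nabla w|\le C\sqrt{-q(x)}$.

The set $\{\tilde q\ge-\varepsilon^4\}$ contains $\{q\ge0\}$ and consists of at most $Ck$ intervals. Over each of them, $w$ varies by at most $C\varepsilon^2\le\tau$ along the axis. Each interval thus accounts for at most one component of $\{v\le4\tau\}$, and there are at most $Ck$ anchors.

*Condition (18).* Let $z$ satisfy (18). There is a point $z'=(x',y')$ with $w(z')\le2\tau$ and $|z-z'|\le r'/L$. By (a) and Theorem 2.3, it lies in a core. By (7), (8), and (19),
$$Q(z')\le C\sqrt\tau\,|\nabla Q(z')|+C\tau.$$
If $|\nabla Q(z')|\ge kr'$, then on $\square(z,r')$ the set $\{Q<0\}$ contains a half-plane bounded by a line through $z$, up to a strip of width $Cr'/k$. This gives $(\ell,\zeta_{z,r'})\ge(\frac12-o(1))(F,\zeta_{z,r'})$, contradicting (a). Hence the chart is two-sided and $|y'-\alpha(x')|\le kr'/2$. Also $q(x')<k^2r'^2$, since otherwise $Q<0$ on $\square(z,r')$.

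By (b), $(\ell,\zeta_{z,r})\ge\tau$. Therefore $q\ge c\tau^2$ at some abscissa within $2r$ of $x'$, and $\tilde q\not\equiv0$. Suppose that $\tilde q$ has no complex zero within $k^2r$ of $x'$. Then $|\tilde q'/\tilde q|\le C/(kr)$ on $B(x',3r)$. On this disc, $q=t^2(1+o(1))$ for some $0<t\le kr'$, and $(\sqrt q)'=o(1)$ on $B(x',2r)$.

Near $z$, the contact set is thus a nearly straight strip of width about $2t$. By (7) and (19), $z'$ lies within $C\sqrt\tau$ of it. Consequently,
$$(\ell,\zeta_{z,r})\le Ctr,\qquad(\ell,\zeta_{z,r'})\ge cr'\min(t,r')\ge ctr'/k.$$
Since $CkL<L^{5/4}$, this contradicts (b).

So $T$ lies within $Cr$ of an axis, and within $Ck^2r$, in abscissa, of one of at most $Ck$ zeros. This leaves at most $Ck^3$ marked squares of each size, and there are at most $Ck$ sizes. □

**Lemma 5.3.** *Let (10) hold, let $k$ be large, and let $z^*\in\Gamma$ lie in a tested, unmarked square of side $r$. Then either $w$ splits on $B(z^*,cr/L^2)$, or, in a two-sided chart,*
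$$\mathcal C\cap B(z^*,r/L^2)\subset\{|y-\alpha(x)|\le L^{3/2}\tau/r\}.$$

*Proof.* Take a chart whose core contains $z^*$. If $|\nabla Q(z^*)|\ge r/L^2$, Lemma 2.4 applies. We may therefore assume that the chart is two-sided and $|\nabla Q(z^*)|<r/L^2$. Translate so that $z^*$ has abscissa $0$, and put $t:=\sqrt{q(0)}$. Then $t\le r/L^2$ and $|q'(0)|\le2r/L^2$. Item 1 of Definition 2.2 gives

$$
|q(\xi)|\le C(|\xi|+r/L^2)^2,\qquad q(x)\le r^2/L^4+2r|x|/L^2+\tfrac1210^{-4}x^2.\tag{20}
$$

*Step 1: use of (18).* Let $z$ be the center of a subsquare containing $z^*$. By (20), the contact set has area at most $0.12\,r'^2$ in $\square(z,r')$, whereas $\int\zeta_{z,r'}=\frac43r'^2$. So (a) holds, and (b) must fail. Moreover, $\zeta_{z,r}\ge\frac12$ at all contact points with $|x|\le r/4$. Hence

$$
\int_{|x|\le r/4}\sqrt{q_+}\le C(\ell,\zeta_{z,r})\le CL^{5/4}\big((\ell,\zeta_{z,r'})+\tau\big).\tag{21}
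$$

*Step 2: use of the anchor.* The anchor of the component of $z^*$ lies at distance at least $r$. Since $v$ is semialgebraic, a path in $\{v\le4\tau\}\subset\{w\le5\tau\}$ joins $z^*$ to $\partial B(z^*,r)$ within this disc. By (7), (8), (19), and (20), its points satisfy $|y-\alpha(x)|\le C(|x|+r/L^2)$, so its endpoint has $|x|\ge cr$. Along the path, $\operatorname{Re}X$ thus takes every value of an interval $I$ with endpoint $0$ and length $cr\le r/4$.

Let $s^2:=\max_I|\tilde q|$, so that $s\le Cr$. Markov's inequality and Taylor's formula give $|\tilde q|\le Cs^2$ on the complex $r/k^2$-neighborhood of $I$. If $s\le\tau$, the second alternative of the lemma holds. We assume $s>\tau$, so that $\varepsilon^4=o(s^2)$. On the complex $r/(2k^2)$-neighborhood of $I$, we then have

$$
|q|\le Cs^2,\qquad|q'|\le Ck^2s^2/r.\tag{22}
$$

*Step 3: a bound for $s$.* We claim that

$$
sr\le Ck^2\Big(\int_{|x|\le r/4}\sqrt{q_+}+\tau\Big).\tag{23}
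$$

By (22), there is a disc $\mathbb B$ of radius $cr/k^2$, centered at some $x_1\in I$, with $|q(x_1)|\ge\frac34s^2$ and $|q-q(x_1)|\le\frac14s^2$ on $\mathbb B$. Let $I'$ be the part of $I$ in the concentric disc of half the radius. If $q(x_1)>0$, integration over $I'$ gives (23).

If $q(x_1)<0$, then $\mathbb B$ misses $E$. On $\mathbb B$,
$$Z(\xi)=\xi+i\alpha(\xi)+b(\xi),\qquad b^2=-q.$$
Here $b$ is holomorphic, real on $I'$, and satisfies $cs\le|b|\le Cs$ and $|b'|\le Ck^2s/r\le Ck^2$.

Let $\xi\in I'$, and take a point $z'$ of the path with $\operatorname{Re}X(z')=\xi$. By (19), $|X(z')-\xi|\le C\sqrt\tau$, so $z'=Z(X(z'))$. As $\sqrt w$ is Lipschitz,
$$\sqrt{w(Z(\xi))}\le C\big(1+\sup_{\mathbb B}|b'|\big)\sqrt\tau.$$
At $Z(\xi)$, we have $x-X=b(\xi)$. Hence (7) and (F1) give $s\le Ck^2\sqrt\tau$. It follows that $b'=o(1)$, and then that $w(Z(\xi))\le C\tau$ on $I'$. On the other hand,
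$$\frac{d}{d\xi}w(Z(\xi))=F_0\,b\,\operatorname{Re}\big[(1+\varrho)(1+i\alpha'+b')\big]$$
has constant sign and modulus at least $cs$ on $I'$. Thus $s|I'|\le C\tau$, which proves (23).

*Step 4: conclusion.* By (22), $(\ell,\zeta_{z,r'})\le Cr'(t+ksL^{-1/2})$. Insert this in (21) and (23), and recall that $L=k^{16}$:
$$s\le Ck^6t+Cs/k+Ck^{22}\tau/r.$$
We absorb the middle term. If $s\le Ck^{22}\tau/r$, then (22) gives the second alternative. Otherwise $s\le Ck^6t$, and (22) gives $q=t^2(1+O(k^{-2}))$ on $\mathbb D_{2r/L}$. The functions $\alpha\pm\sqrt q$ are then holomorphic on $\mathbb D_{r/L}$, with derivatives bounded by $1$. Lemma 2.4 gives the first alternative. □

### 5.2 Adaptive algorithm

**Algorithm 1.**

0. Choose $k_0\ge4$ and set $k:=k_0$. On a quasi-uniform mesh of size $\varepsilon^3$, minimize $J$ up to $\varepsilon^2/4$ over the continuous piecewise affine functions equal to $g$ on $\partial\Omega$, with nodal values in $[-4^k,4^k]$. Call the result $v^k$.
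1. From $v:=v^k$, compute $\mathcal P_k$ by Definition 5.1. Build $\mathcal T_h$, $V_h$, and $\Sigma_h$ with the parameters (16). Let $N_{k+1}$ be the number of generators.
2. By any solver, find $v^{k+1}\in V_h$ with $J(v^{k+1})\le\min_{V_h}J+\varepsilon^2/64$. Set $s^{k+1}:=(v^{k+1})_+$.
3. Find $\sigma\in\Sigma_h$ minimizing $\eta(s^{k+1},\cdot)^2$ up to $\varepsilon^2$, and set $\eta^{k+1}:=\eta(s^{k+1},\sigma)$.
4. Increase $k$ by one and return to step 1.

## 6 Exponential convergence

### 6.1 Convergence uniform in the data

**Theorem 6.1.** *There exist $k_*$ and $\beta>0$, depending only on $M$ and the initial mesh, with the following property. Under Assumption 2.1 and for $k\ge k_0\ge k_*$, Algorithm 1 satisfies $\#\mathcal P_k\le k^5$, $N_{k+1}\le k^{960}$, and*
$$\|\nabla(w-s^{k+1})\|\le4^{-k-1},\qquad\|\nabla(w-s^{k+1})\|\le\eta^{k+1}\le2^{-\beta k}.$$

*Proof.* We show by induction that $J(v^k)-J(w)\le\varepsilon^2/2$. By (6) and Lemma 3.2, whose proof also covers step 0, this implies (10). For $k=k_0$, (F1) shows that the nodal interpolant of $w$ has energy excess at most $C\varepsilon^3$, which starts the induction.

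*Step 1: size of the space.* By Lemma 5.2 and (12), $\#\mathcal P_k\le Ck^4$ and $\#\mathcal V_h\le CL^8k^5\le L^9$. Hence $N_{k+1}\le L^{60}$.

*Step 2: error reduction.* We sum the bounds of Lemma 3.3. Case (i) and all terms $C\varepsilon^3$ contribute at most $CL^9k^2\varepsilon^3=o(\varepsilon^2)$. Let now $B_{\boldsymbol a}$ contain a point $z^*\in\Gamma$.

If $H\le4h_*$, we use (iv). These vertices contribute at most $CL^9h_*^4p^{-2}=C\varepsilon^2/L$.

If $H>4h_*$, then $H(z^*)\ge H/2$, so (11) gives $\operatorname{dist}(z^*,\mathcal P_k)\ge L^4H/4$. Follow a chain of tested squares containing $z^*$. The last one is unmarked, since otherwise its center would lie within $h_*$ of $z^*$. It is either an initial square or the child of a marked square. In both cases, its side satisfies $r\ge L^4H/4$. Thus $B_{\boldsymbol a}\subset B(z^*,cr/L^2)$, and Lemma 5.3 applies.

In its first alternative, we use (ii) with $\vartheta\le kL^{-20}$. These vertices contribute at most $CL^9\tau^2k^{1/2}L^{-10}=o(\varepsilon^2)$.

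In its second alternative, we use (iii) with $\kappa Ht\le4kL^{-5/2}\tau$. Such a vertex lies within $2kH$ of an axis. Associate with it an arc of the axis of length $kH$ near $z^*$. The function $H$ is comparable to $H(\boldsymbol a)$ on this arc, and each point of the axis is used by at most $Ck^2$ vertices. The number of these vertices is therefore at most
$$Ck\sum_{\text{axes}}\int H^{-1}\le Ck\,L^4k\,(1+\#\mathcal P_k)\le Ck^6L^4.$$
They contribute at most $Ck^8\tau^2/L=o(\varepsilon^2)$.

By (13), $J(v^{k+1})-J(w)\le\varepsilon^2/32$ for large $k$, which closes the induction. Since $J(s^{k+1})\le J(v^{k+1})$, (6) gives the first error bound and $(\ell,s^{k+1})\le\varepsilon^2$.

*Step 3: the estimator.* We use the competitor $\sigma=-\sum\psi_{\boldsymbol a}\sigma_{\boldsymbol a}$, and put
$$E_{\boldsymbol a}:=H^{-1/2}\|\sigma_{\boldsymbol a}-\nabla w\|_{\omega_{\boldsymbol a}}+H^{1/2}\|\nabla\cdot\sigma_{\boldsymbol a}-\Delta w\|_{\omega_{\boldsymbol a}}.$$
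Then
$$\|\sigma+\nabla w\|+\sum_K|K|^{1/4}\|\ell_h-\ell\|_K\le C\sum_{\boldsymbol a}E_{\boldsymbol a}.$$
Use $(\ell_h)_-\le|\ell_h-\ell|$, $(\ell_h)_+\le\ell+|\ell_h-\ell|$, and $s^{k+1}\le C$ in (15). This gives $\eta^2\le C\varepsilon^2+C\sum E_{\boldsymbol a}$, provided that the last sum is at most $1$.

If $H\le\varepsilon^{1/4}$, take $\sigma_{\boldsymbol a}=0$. By (F1), $E_{\boldsymbol a}\le CH^{1/2-2/\varsigma'}$. Every other vertex was treated in Step 2 by (i) away from the corners, by (ii), or by (iii).

- In case (i), take the gradient of the Taylor polynomial. Then $E_{\boldsymbol a}\le C\varepsilon^2$.
- In case (ii), replace each cut term $\phi_+\nabla\phi$ by $\varphi_+\nabla\varphi$, and use Taylor polynomials for the other terms. By (14), the divergence error is $O(1)$ on the strip and $O(\delta)$ elsewhere. Hence $E_{\boldsymbol a}\le C\sqrt\delta+C\varepsilon^2$, with $\vartheta\le k\sqrt\varepsilon$.
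- In case (iii), take the gradient of the Taylor polynomial of $U$. Since $\|\nabla G\|\le C\tau$ and $\|\ell\|_{B_{\boldsymbol a}}\le C\sqrt\tau$, we get $E_{\boldsymbol a}\le C\sqrt\tau$.

All coefficients are at most $C\varepsilon^{-1/4}$, so $\sigma\in\Sigma_h$. Each $E_{\boldsymbol a}$ is bounded by a fixed positive power of $\varepsilon$, and there are at most $L^9$ vertices. This gives $\eta^{k+1}\le2^{-\beta k}$, and Theorem 4.1 concludes the proof. □

### 6.2 The rate $\exp(-bN^{1/3})$ for fixed data

For fixed data, only finitely many cusps need refinement. In this subsection, the constants may depend on the data, but not on $\kappa$ unless indicated. We modify step 1 of Algorithm 1 by fixing an integer $\kappa$ and taking
$$k_0:=\kappa,\qquad\theta:=\kappa^{-3},\qquad h_*:=\theta\varepsilon^{2/5},\qquad p:=k.$$

The set $\mathcal P_k$ is now obtained as follows. Let $r_i:=2^{-i}/\kappa$. Call a point $z\in r_i\mathbb Z^2$ *active* if $\square(z,r_i)\subset\Omega$ and $m(z,r_i)>3\varepsilon$. Start from any $z_0\in r_0\mathbb Z^2\cap\overline\Omega$ and any direction $e\in\{\pm e_1,\pm e_2\}$. Let $z_i$ maximize $e\cdot z$ among the active points of $r_i\mathbb Z^2\cap\square(z_{i-1},9r_i)$, and let $z_i:=z_{i-1}$ if there is none. Stop when $r_i\le\varepsilon$. The at most $C\kappa^2$ final points form $\mathcal P_k$.

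**Theorem 6.2.** *Let Assumption 2.1 hold. For every $\kappa$ above a threshold depending on the data, the modified algorithm satisfies $\|\nabla(w-s^k)\|\le4^{-k}$ and $N_k\le C_\kappa k^3$ for all $k>k_0$.*

*Proof.* *Step 1: cusps.* Call a point of $\Gamma$ in a two-sided core a *cusp* if $q$ has there a zero of odd order $2\gamma-2\ge3$. There are finitely many cusps, each with an exponent $\gamma\ge5/2$.

At every other point of $\Gamma$, either $\nabla Q\ne0$, or $q\ge0$ nearby, or $q\le0$ nearby. By Lemma 2.4 and item 3 of Definition 2.2, $w$ splits near the point in the first two cases. In the third, $\mathcal C$ locally lies in the axis.

At distance $R$ from a cusp, the graphs $\alpha\pm\sqrt q$ satisfy the hypotheses of Lemma 2.4 at scale $cR$. By compactness, for every $z^*\in\Gamma$, either $w$ splits or $\mathcal C$ lies in an axis on $B(z^*,cR)$. Here $R$ is the distance from $z^*$ to the cusps, capped at $1$.

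*Step 2: the cusps are found.* Assume (10), and let $z_c$ be a cusp. Near $z_c$, the contact set is tangent to a half-line. For a suitable $e$, its points $z$ therefore satisfy
$$|z-z_c|_\infty\le-2e\cdot(z-z_c).$$
Its area in $\square(z_c,r/4)$ is at least $cr^\gamma$ for small $r$. Take for $z_0$ a grid point nearest to $z_c$. We claim that $|z_i-z_c|_\infty\le4r_i$ as long as $r_i\ge C\varepsilon^{1/\gamma}$.

Indeed, a point of $r_i\mathbb Z^2$ nearest to $z_c$ is then active by (17), and it lies in $\square(z_{i-1},9r_i)$ by induction. Hence $z_i$ is active and $e\cdot(z_i-z_c)\ge-r_i/2$. By (17), $\square(z_i,r_i)$ contains a contact point $z$. It satisfies $e\cdot(z-z_c)\ge-3r_i/2$, so $|z-z_c|_\infty\le3r_i$. This proves the claim.

The later moves form a geometric series. Thus $\operatorname{dist}(z_c,\mathcal P_k)\le C\varepsilon^{1/\gamma}$.

*Step 3: error reduction.* By (12), $\#\mathcal V_h\le C\kappa^8k$, which gives the bound on $N_k$. Let $B_{\boldsymbol a}$ meet $\Gamma$.

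If $\boldsymbol a$ is farther than $C\kappa H$ from all cusps, Step 1 allows us to use (ii) with $\vartheta\le k\kappa^6\varepsilon^{1/5}$, or (iii) with $t=0$. Together with case (i), these vertices contribute at most $Ck^C\varepsilon^{2+1/10}$.

At most $C\kappa^2$ vertices lie within $C\kappa H$ of a given cusp. For them, Step 2 and (11) give $H\le C\kappa^{-3}\varepsilon^{1/\gamma}$. We use (iii) with $t=C(\kappa H)^{\gamma-1}$. They contribute at most $C\kappa^{2-4\gamma}\varepsilon^2+C\kappa^2\varepsilon^3$.

For large $\kappa$ and $k\ge\kappa$, the right-hand side of (13) is thus at most $\varepsilon^2/64$. The induction closes as in Theorem 6.1. □

## 7 Computational cost

The integrals in Algorithm 1 are taken over regions with curved boundaries. The following lemma shows that they hide no exponential cost. See Lairez, Mezzarobba, and Safey El Din [15] for related results in any dimension.

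**Lemma 7.1.** *Let $K$ be a rational triangle, and let $P,P_1,\dots,P_l$ be rational polynomials in two variables, in dense representation. The integral of $P$ over $K\cap\bigcap_i\{P_i>0\}$ can be computed with error $2^{-n}$ in time polynomial in $n$ and in the input length.*

*Proof.* We may assume that no $P_i$ vanishes identically. Let $R$ be the square-free part of the product of the $P_i$ and of the affine functions defining $K$. After a rational shear, its leading coefficient in $y$ is constant. Its discriminant $\Delta_R(x)$ is a nonzero polynomial.

On a disc with real center and free of zeros of $\Delta_R$, the roots of $R(x,\cdot)$ are distinct and holomorphic. Along the real diameter, the real roots stay real and ordered. The inner integral in $y$ is a signed sum of values of an antiderivative of $P$ at these roots. It therefore extends holomorphically to the disc. On discs of radius at most $1$ centered in the projection of $K$, the logarithm of its modulus has a polynomial upper bound.

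Choose a polynomially large $n'$. Approximate the zeros of $\Delta_R$, and discard intervals of length $2^{-n'}$ around their real parts. Split the remainder into polynomially many intervals, each 100 times shorter than its distance to the zeros. The input length bounds the size of $K$, which we scale to be below $1/100$. On each interval, interpolatory quadrature with $n'$ equispaced nodes converges geometrically in $n'$, and its weights are at most $C^{n'}$. All root approximations take polynomial time [2]. □

The threshold $k_*$ is not explicit, but the guaranteed estimate makes it unnecessary to know it. Given $n\ge1$, run Algorithm 1 for $k_0\le k\le k_0n$, successively with $k_0=4,8,16,\dots$. Abandon a run if more than $k^5$ squares are marked on some step $k$. Stop as soon as an upper bound for $\eta^{k+1}$, accurate to $2^{-n-1}$, is at most $2^{-n}$.

**Theorem 7.2.** *Under Assumption 2.1, this procedure stops after at most $Cn$ steps, with discrete spaces of at most $Cn^{960}$ generators. It returns $s\in g+H^1_0(\Omega)$ with $s\ge0$ and the certified bound $\|\nabla(w-s)\|\le2^{-n}$.*

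*Suppose in addition that $M$, $g$, and the initial mesh are rational, and that $F$ is a rational polynomial in dense representation. Then the procedure can be carried out with a number of bit operations polynomial in $n$ and in the input length. The exponent is absolute, and the constant depends only on $M$ and the initial mesh.*

*Proof.* By Theorem 6.1, the procedure stops at the latest in the first run with $k_0\ge\max(k_*,2/\beta)$. Hence $k_0\le C$ and $k\le Cn$ throughout. In every run, the cap on the marked squares and (12) bound the dimension by $Ck^{960}$. The certificate follows from Theorem 4.1.

For the bit cost, round the nodal values of Definition 3.1 to $O(k)$ bits. The description of $V_h$ then has length polynomial in $k$, whatever happened on earlier steps. On each triangle, a function of $V_h$ is a polynomial on each of the sign cells of at most twelve polynomials $\varphi_{\boldsymbol a,e}$.

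The anchors, and the tests for meeting $\{v\le\tau\}$, are obtained by cylindrical algebraic decomposition in the plane, which takes polynomial time [2]. Lemma 7.1 evaluates $m$, $J$, and $\eta^2$ to any precision in polynomial time. Steps 0, 2, and 3 minimize convex functions over cubes, with Lipschitz constants of polynomial bit length. The ellipsoid method solves such problems to the required accuracy in polynomial time from approximate function values [12, Section 4.3]. □

## 8 Conclusions

For analytic loads satisfying (2), the contact problem between two membranes can be solved with a certified error and a number of unknowns that is polylogarithmic in the accuracy. The constants do not depend on the geometry of the free boundary. For rational polynomial data, the same is true of the total work, and for fixed data the classical rate $\exp(-bN^{1/3})$ is attained.

These are theoretical results, and we report no numerical experiments. The uniform exponent and the thresholds are large, and the cost bound uses the ellipsoid method rather than a semismooth Newton solver. We do not treat three space dimensions, discontinuous loads, or contact at points where $F$ and $\nabla F$ both vanish.
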